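\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\ES}{\mathcal{E}}
\newcommand{\QS}{\mathcal{Q}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Maximum Likelihood Is Not Sample-Optimal\\ for Learning Graphical Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy joint actions maximum likelihood estimation (MLE) needs in order to recover the pure-strategy Nash equilibria (PSNE) of a polymatrix graphical game, in the model studied by Honorio (2016).
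We treat $n$ players with binary actions and at most $k$ parents each, a constant signal level, and true games with at most $r \le 2^{n/10}$ equilibria.
Let $T=\log n$ for sparse graphs (fixed $k\ge2$) and $T=n^2$ for dense graphs ($k\in\Theta(n)$).
We show that for relative error $\eps\in[0,1/2]$, the worst-case sample complexity of MLE is $\Theta\big(nT/(\eps+\log(1+T/r))\big)$.
On dense graphs, MLE therefore needs $\Theta(n^3/\log n)$ samples to recover a unique equilibrium, while another estimator needs $\O(1)$.
For constant $\eps>0$ and $r\ge n^2$ it needs $\Theta(n^3)$ samples, while another estimator needs $\O(n^2\log n)$.
Thus the statistical optimality previously claimed for MLE fails by a polynomial factor.
The dense lower bound comes from a game whose PSNE are exactly the true ones together with $\Omega(n^2)$ noisy observations, chosen from a sample of size $\O(n^{5/2})$.
\end{abstract}

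\section{Introduction}

Graphical games~\cite{Kearns01} describe many strategic agents through a network of local dependencies.
Their pure-strategy Nash equilibria (PSNE) serve as predictions of stable behavior, for instance in the analysis of voting records~\cite{Irfan14}.
Since payoffs are seldom observed, the equilibria have to be inferred from records of play.

\paragraph{Learning Graphical Games.}
Honorio and Ortiz~\cite{Honorio15} modeled such records as a mixture of uniformly random equilibria and uniformly random non-equilibria, and proposed to fit the game by maximum likelihood estimation (MLE).
Honorio~\cite{Honorio16} studied this estimator for polymatrix games with $n$ players and at most $k$ parents per player.
That paper states that MLE recovers the PSNE set from $\O(kn\log^2 n)$ samples on sparse graphs and from $\O(n^2\log n)$ samples on dense graphs.
From a lower bound of the same order, it concludes that MLE is statistically optimal.

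The formal guarantee, Theorem~3 of~\cite{Honorio16}, says that no true equilibrium is missed.
The absence of \emph{spurious} equilibria is left to a remark, with the larger bounds $\O(kn^3\log^2n)$ and $\O(n^4\log n)$.
We ask how far these bounds can be improved.

\paragraph{Contributions.}
We answer this question up to constant factors, for binary actions, a constant signal level, and true games with at most $r\le 2^{n/10}$ equilibria.
Put $T=\log n$ if $k\ge2$ is fixed, and $T=n^2$ if $k\in\Theta(n)$.
For a relative error $\eps\in[0,1/2]$, where $\eps=0$ means exact recovery, define
\begin{align}\label{eq:M}
M \equiv \frac{nT}{\eps+\log(1+T/r)} \; .
\end{align}
Theorem~\ref{thm:suff} shows that MLE succeeds once the number of samples exceeds a large constant times $M$.
Theorem~\ref{thm:nece} shows that it fails, in the worst case, at every sample size between a constant and a small constant times $M$.
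Theorem~\ref{thm:other} gives two simple estimators for comparison.
Three special cases are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Task & MLE, sparse & MLE, dense & Theorem~\ref{thm:other}\\
\hline
Exact, $r=1$ & $\Theta(n\log n/\log\log n)$ & $\Theta(n^3/\log n)$ & $\O(1)$\\
Exact, $r\ge T$ & $\Theta(nr)$ & $\Theta(nr)$ & $\O(r\log r)$\\
Constant $\eps>0$, $r\ge T$ & $\Theta(n\log n)$ & $\Theta(n^3)$ & $\O(kn\log n)$\\
\hline
\end{tabular}
\end{center}

MLE fails because it memorizes noise.
Declaring a noisy observation to be an equilibrium gains about $n$ bits of likelihood, while each genuine observation loses only the logarithm of the factor by which the PSNE set grows.
The question is thus how many noisy observations a game can store \emph{without acquiring other equilibria}.
Our main construction (Lemma~\ref{lem:dense}) stores $\Omega(n^2)$ of them, which is the most that counting allows.

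\paragraph{Discussion.}
Our results do not contradict the inclusion in Theorem~3 of~\cite{Honorio16}.
They do rule out two-sided recovery by MLE at the stated dense rate, and they rule out its optimality.
The lower bound of~\cite{Honorio16} is proved at the signal level $2^{1-n}$, so it does not apply to our setting.
Ghoshal and Honorio~\cite{Ghoshal16,Ghoshal17,Ghoshal18} analyzed regularized logistic regression, obtaining exact recovery under conditions on the payoffs, and proved lower bounds of order $k\log n$ for all methods.
We know of no earlier lower bound specific to MLE for these games.
In other statistical models the suboptimality of MLE is well known~\cite{Birge93,Bilodeau21}, and Baraud and Birg\'e~\cite{Baraud18} discuss the role of the unbounded logarithm in its failures.

The closest work on storage concerns random sign vectors.
Odlyzko~\cite{Odlyzko88} showed that nearly $n$ of them typically span no other sign vectors except their negatives, and Xie~\cite{Xie26} recently extended this to $n-1$ vectors and applied it to spurious memories.
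These results store all the given vectors, whereas we may choose which observations to store.
We use a weak form of Odlyzko's theorem.
Assigning one hyperplane to each group of points is an idea of Baum~\cite{Baum88}, and switching a threshold unit off by large weights is standard (see, e.g.,~\cite{Baldi19}).
So is the removal of equilibria by a pair of players who cannot settle (see, e.g.,~\cite{Gottlob05}).
The difficulty here is that a game has no hidden units: the players who enforce the hyperplanes are themselves coordinates of the noisy observations.

\section{Graphical Games}

The players are $V=\{1,\dots,n\}$ and the joint actions are $\A=\{-1,+1\}^n$.
In a \emph{polymatrix} graphical game $\G$, the payoff of player $i$ is a function of $x_i$ plus one function of $(x_i,x_j)$ for each parent $j$.
With binary actions, the advantage of playing $+1$ over $-1$ is an affine function $f_i$ of the parents' actions, and every affine function can occur.
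We describe games by these functions.
Player $i$ \emph{best responds} at $\x$ if $x_if_i(\x)\ge0$, and the PSNE set is
\begin{align*}
\NE(\G)\equiv\{\x\in\A \mid (\forall i\in V)\ x_if_i(\x)\ge0\} \; .
\end{align*}
A PSNE is \emph{strict} if all these inequalities are strict.

As in~\cite{Honorio16}, $\HS$ is the class of games with at most $k$ parents per player and $\NE(\G)\notin\{\emptyset,\A\}$.
We write $\ES\equiv\{\NE(\G)\mid\G\in\HS\}$.
This family is invariant under permuting the players and under exchanging the two actions of a player.
It contains every proper \emph{subcube}
\begin{align}\label{eq:subcube}
\{\x\in\A\mid(\forall j\notin J)\ x_j=x^*_j\} \; ,
\end{align}
as we see by taking $f_j=0$ for $j\in J$ and $f_j=x_j^*$ for $j\notin J$.

\paragraph{Recovery Error.}
The data will depend on a game only through its PSNE set.
We compare two such sets by
\begin{align*}
\dist(N,N')\equiv |N\triangle N'|\,/\,|N\cup N'| \; .
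\end{align*}

\paragraph{Main Assumptions.}
The following hold throughout.
\begin{itemize}
\item The graphs are either \emph{sparse}, meaning that $k\ge2$ is fixed, or \emph{dense}, meaning that $\gamma n\le k\le n-1$ for a fixed $\gamma>0$. We put $T=\log n$ and $T=n^2$, respectively.
\item The signal level $q\in(0,1)$ and the failure probability $\delta\in(0,1)$ are fixed.
\item The true PSNE set is $N^*\in\ES$, and its size $\rho\equiv|N^*|$ satisfies $\rho\le r\le2^{n/10}$.
\item Constants may depend on $q$, $\delta$, and the fixed $k$ or $\gamma$, but on nothing else. The number $n$ exceeds such a constant, and $o(1)$ terms are uniform in the other parameters.
\end{itemize}
Logarithms written $\log$ are in base two.

\section{Learning Graphical Games}

For $N\in\ES$ and $q'\in\QS_N\equiv[\,|N|2^{-n},\,1-2^{-n-1}]$, the model of~\cite{Honorio15,Honorio16} has probability mass function
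\begin{align*}
p_{N,q'}(\x)\equiv q'\,\frac{1[\x\in N]}{|N|}+(1-q')\,\frac{1[\x\notin N]}{2^n-|N|} \; .
\end{align*}
The definition of $\QS_N$ gives
\begin{align}\label{eq:pbounds}
p_{N,q'}(\x)\le2^{-n}\ \text{ for }\x\notin N \; ,\qquad p_{N,q'}(\x)\le1/|N|\ \text{ for all }\x \; .
\end{align}
The dataset $S$ consists of $m$ independent draws from $p^*\equiv p_{N^*,q}$.
We call a draw \emph{noisy} if it lies outside $N^*$, and we let $m_1$ be the number of draws in $N^*$.
The maximized log-likelihood of a set, relative to the uniform distribution, is
\begin{align*}
\Lambda(N)\equiv\max_{q'\in\QS_N}\sum_{\x\in S}\log\big(2^np_{N,q'}(\x)\big) \; .
\end{align*}
MLE returns a maximizer $\Nh$ of $\Lambda$ over $\ES$.
Our results hold for every rule for breaking ties.
In~\cite{Honorio16} the interval $\QS_N$ is open on the left.
We close it so that the maximum is attained, and any maximizer for the half-open interval remains a maximizer.

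For $\eps\in[0,1/2]$, the inequality $\log(1+z)\ge z/(1+z)$ shows that the quantity in eq.\eqref{eq:M} satisfies
\begin{align}\label{eq:Mrange}
n\le M\le n(r+T)\le2^{n/8} \; .
\end{align}

\section{Sufficient Samples for MLE}

This section shows that $\O(M)$ samples are enough for MLE.

\paragraph{Number of PSNE Sets.}
We begin with a standard count, which we prove directly.

\begin{lemma}[Number of PSNE sets]\label{lem:count}
The sets in $\ES$ have at most $\big(n^k(s+1)^{2(k+1)}\big)^n$ distinct intersections with any set of $s$ joint actions.
Moreover, $\log|\ES|\le C_0nT$ for a constant $C_0\ge1$.
\end{lemma}

\begin{proof}
Allowing zero coefficients, each player has exactly $k$ parents, which can be chosen in at most $n^k$ ways.
Halfspaces in $\mathbb{R}^k$ have VC dimension $k+1$, so by Sauer's lemma~\cite{Sauer72} they cut out at most $(s+1)^{k+1}$ subsets of $s$ points.
The joint actions at which player $i$ best responds are determined by the two halfspaces $f_i\ge0$ and $-f_i\ge0$.
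This proves the first claim.
The parents of a player have only $2^k$ joint actions, so the same argument gives $\log|\ES|\le n\big(k\log n+2(k+1)^2\big)$.
\end{proof}

\paragraph{Sufficient Samples for MLE.}
We now treat sets of size comparable to $\rho$ by the usual Hellinger argument (see, e.g.,~\cite{Wong95}).
Larger sets need a separate argument, which produces the logarithm in eq.\eqref{eq:M}.

\begin{theorem}[Sufficient samples for MLE]\label{thm:suff}
Under the main assumptions, there is a constant $C$ with the following property.
For every $\eps\in[0,1/2]$, every true game with at most $r$ equilibria, and every $m\ge CM$,
\begin{align*}
\P_S[\dist(\Nh,N^*)\le\eps]\ge1-\delta \; .
\end{align*}
\end{theorem}

\begin{proof}
Write $m=\omega M$, $B\equiv(q(1-q))^{-4/q}\ge256$, and $R(N,q')\equiv\prod_{\x\in S}p_{N,q'}(\x)/p^*(\x)$.
The pair chosen by MLE has $R\ge1$.
For a given $N$, the best $q'$ is the point of $\QS_N$ nearest to the fraction of draws in $N$.
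It therefore lies in a set of at most $m+3$ values that does not depend on the data.
Fix such a pair $(N,q')$ with $\dist(N,N^*)>\eps$, and write $p\equiv p_{N,q'}$.

\emph{Case 1: $|N|\le B\rho$.}
Let $j\equiv|N\triangle N^*|$, so that $\eps\rho<j\le2B\rho$.
We claim that
\begin{align}\label{eq:hell}
\sum_{\x\in\A}\big(\sqrt{p(\x)}-\sqrt{p^*(\x)}\big)^2\ge\frac{qj}{24B\rho} \; .
\end{align}
Suppose first that $q'\ge q/4$.
At each point of $N\triangle N^*$, one of the two probabilities is at least $q/(4B\rho)$.
By eq.\eqref{eq:pbounds} the other is at most $2^{-n}\le q/(16B\rho)$.
Each such point thus contributes at least $q/(16B\rho)$.
If instead $q'<q/4$, then $p(N^*)\le q/4+\rho2^{-n}\le q/2$.
By the Cauchy--Schwarz inequality, the points of $N^*$ then contribute at least $(\sqrt q-\sqrt{q/2})^2\ge q/12$.
This proves eq.\eqref{eq:hell}.

Markov's inequality for $\sqrt R$ now gives $\P[R\ge1]\le e^{-mqj/(48B\rho)}$.
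Since $\eps<j/\rho$ and $\log(1+T/r)\le2T/\rho$, we have
\begin{align*}
\frac{mj}{\rho}\ge\frac{\omega nTj}{j+2T}\ge\frac{\omega n\min\{j,T\}}{3} \; .
\end{align*}

\emph{Case 2: $|N|>B\rho$.}
Now let $j\equiv|N|$.
Condition on which draws are noisy, and suppose that $m_1\ge qm/2$.
By eq.\eqref{eq:pbounds}, a draw in $N^*$ contributes a factor of at most $\rho/(qj)$ to $R$.
A noisy draw contributes a factor with conditional mean at most $1/(1-q)$.
Hence
\begin{align*}
\P[R\ge1,\ m_1\ge qm/2]\le(\rho/j)^{qm/2}(q(1-q))^{-m}\le(\rho/j)^{qm/4} \; .
\end{align*}
We have $m\ge\omega nT/(2\log(2+T/\rho))$.
Since $j/\rho>256$ and $z\mapsto\log(2+z)$ is concave, positive and increasing,
\begin{align*}
\log(j/\rho)\ge\tfrac12\log(2+j/\rho)\ge\tfrac12\min\{j/T,1\}\log(2+T/\rho) \; .
\end{align*}
Thus $m\log(j/\rho)\ge\omega n\min\{j,T\}/4$.

In both cases the probability is at most $2^{-c\omega n\min\{j,T\}}$ for a constant $c>0$.
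In each case, the number of sets with a given $j$ is at most $\min\{2^{nj},|\ES|\}\le2^{C_0n\min\{j,T\}}$ by Lemma~\ref{lem:count}.
We sum over both cases, over $1\le j\le2^n$, and over $q'$.
Using eq.\eqref{eq:Mrange} and a Chernoff bound for $m_1$, we get, for $\omega\ge C_0/c$,
\begin{align*}
\P_S[\dist(\Nh,N^*)>\eps]\le e^{-qm/8}+2^{n+1}(\omega2^n+3)\,2^{-(c\omega-C_0)n} \; .
\end{align*}
This is at most $\delta$ whenever $\omega$ exceeds a sufficiently large constant.
\end{proof}

\section{Necessary Samples for MLE}

This section shows that MLE needs $\Omega(M)$ samples.
We construct games that store $\Omega(T)$ noisy draws, and then show that MLE prefers them to every set near the truth.

\paragraph{Storing Noise in Sparse Games.}
With only logarithmically many noisy draws, every pattern of actions across the draws is exhibited by some player.
Such players can act as logic gates.

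\begin{lemma}[Storage in sparse games]\label{lem:sparse}
Let $k\ge2$, let $N^*$ be a subcube with at most $2^{n/10}$ points, and let $1\le t\le\frac12\log n$.
If $\y_1,\dots,\y_t$ are independent and uniform on $\A\setminus N^*$, then $N^*\cup\{\y_1,\dots,\y_t\}\in\ES$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
We may assume that $\x^*=(+1,\dots,+1)$ in eq.\eqref{eq:subcube}.
Let $[t]\equiv\{1,\dots,t\}$, and call $v_j\equiv\{a\in[t]\mid y_{aj}=-1\}$ the pattern of player $j$.
The joint law of the $\y_a$ is within total variation $t\rho2^{-n}$ of the uniform law on $\A^t$.
At least $0.9n$ players lie outside $J$.
So, except with probability $t\rho2^{-n}+\sqrt n\,e^{-0.9\sqrt n}$, each $v\subseteq[t]$ is the pattern of some player $i(v)\notin J$.

Put $\nu_v\equiv(1-x_{i(v)})/2\in\{0,1\}$, and define
\begin{align*}
f_{i(\emptyset)}&=1 \; ,\\
f_{i(\{a\})}&=\nu_{[t]\setminus\{a\}} && \text{for } a\in[t] \; ,\\
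f_{i(v)}&=1-2\nu_{v\setminus\{a\}}-2\nu_{\{a\}} && \text{for } |v|\ge2 \text{ and } a=\max v \; ,\\
f_j&=x_{i(v_j)} && \text{for all other } j\notin J \; ,\\
f_j&=\nu_{[t]\setminus v_j}-\nu_{v_j} && \text{for } j\in J \; .
\end{align*}
Every player has at most two parents.
At a PSNE $\x$, let $U\equiv\{a\mid\nu_{\{a\}}=1\}$.
By induction on $|v|$, the first and third lines give $\nu_v=1[v\cap U\ne\emptyset]$.
The second line then gives $|U|\le1$.
If $U=\{a\}$, the last two lines force $\x=\y_a$.
If $U=\emptyset$, all players outside $J$ play $+1$, so $\x\in N^*$.
Conversely, substitution shows that every player best responds at each $\y_a$ and at each point of $N^*$.
\end{proof}

\paragraph{Affine Hulls of Random Joint Actions.}
For dense games we need the following weak affine form of Odlyzko's theorem~\cite{Odlyzko88}.
We include the short argument.

\begin{lemma}[Affine hulls]\label{lem:hull}
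Let $\ell$ be sufficiently large, let $1\le g\le\ell/200$, and let $\y_1,\dots,\y_g$ be independent and uniform on $\{-1,+1\}^\ell$.
With probability at least $1-2^{-\ell/4}$, these points are affinely independent and their affine hull contains no other point of $\{-1,+1\}^\ell$.
\end{lemma}

\begin{proof}
Call a set $I$ of $u\ge2$ indices \emph{bad} if the points $(\y_a)_{a\in I}$ are affinely independent and some sign vector $\mathbf z$ equals $\sum_{a\in I}\mu_a\y_a$ with $\sum_a\mu_a=1$ and all $\mu_a\ne0$.
The points then remain affinely independent on some $u-1$ coordinates.
Their entries on these coordinates, together with those of $\mathbf z$, determine $\mu$.

Fix $I$, the $u-1$ coordinates, and the entries of $\mathbf z$ there, and reveal the entries of the points there.
Suppose that this determines a vector $\mu$ with nonzero entries.
Each other coordinate $l$ must satisfy $\sum_a\mu_ay_{al}\in\{-1,+1\}$, and these events are independent.
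For $u=2$ the event has probability $1/2$, because $\mu_1-\mu_2\ne\pm1$.
For $u\ge3$, the Erd\H{o}s--Littlewood--Offord inequality~\cite{Erdos45} bounds the probability of each value by $\binom{u}{\lfloor u/2\rfloor}2^{-u}\le3/8$.
So a bad set exists with probability at most
\begin{align*}
\sum_{u=2}^g\binom gu\binom{\ell}{u-1}2^{u-1}\Big(\frac34\Big)^{\ell-u+1}
\le\Big(\frac{16}{3}\cdot\frac{e\ell}{g}\Big)^g\Big(\frac34\Big)^\ell\le2^{-\ell/3} \; .
\end{align*}
Two of the points coincide with probability at most $g^22^{-\ell}$.

Suppose that neither event occurs.
If a sign vector lies in the affine hull of some of the points, then a minimal such collection must be a single point, since otherwise it would be bad.
In particular, no $\y_a$ lies in the affine hull of the others.
Both claims follow.
\end{proof}

\paragraph{Storing Noise in Dense Games.}
We will split the stored draws into $\Theta(n)$ groups of size $\Theta(n)$ and describe each group by linear equations.
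Two devices let the players enforce these equations.
First, we store only draws whose actions on a block $K$ have a prescribed sum.
The action of a player in $K$ is then an affine function of the other actions, and this lets the player enforce any linear inequality whenever it plays $+1$.
Second, the groups are the leaves of a decision tree whose internal nodes are players.
Each leaf is assigned a player who always plays $+1$ there, and who forces the other players of that leaf to do the same.

\begin{lemma}[Storage in dense games]\label{lem:dense}
Let the graphs be dense, and let $N^*$ be a subcube with at most $2^{n/10}$ points.
There is a constant $c_1\in(0,1)$ such that the following holds for $m\ge n^{3/4}$ and $1\le t\le c_1\min\{n^2,m/\sqrt n\}$.
With probability $1-o(1)$, there are a set $Y$ of $t$ distinct noisy draws from $S$ and a game $\G\in\HS$ with
\begin{align*}
\NE(\G)=N^*\cup Y \; .
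\end{align*}
If $k=n-1$ and $|N^*|=1$, the game can be chosen so that all its PSNE are strict.
\end{lemma}

\begin{proof}
\emph{Step 1: the roles of the players.}
Players $1,\dots,5$ are \emph{controls}.
Divide the rest into a block $K$ of size $\lfloor k/3\rfloor$ and $b\equiv\lceil4/\gamma\rceil$ possibly empty blocks $R_1,\dots,R_b$ of size at most $k/3$.
If $k=n-1$ and $|N^*|=1$, take instead $K=V\setminus\{1,\dots,5\}$, $b=1$ and $R_1=\emptyset$.
The \emph{windows} $W_c\equiv\{1,\dots,5\}\cup K\cup R_c$ cover $V$, and each has at most $k+1$ players.
Let $\kappa\in\{0,1\}$ have the parity of $|K|$.
Put $\sigma(\x)\equiv\sum_{j\in K}x_j-\kappa$, which is always even.

Let $D$ be the largest integer with $(2b+1)2^D\le|K|/2$, so that $2^D\in\Theta(n)$.
Label the internal nodes of a complete binary tree of depth $D$ by distinct players of $K$.
A joint action reaches a leaf by following, at each node, the edge named by that player's action.
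For a leaf $w\in\{-1,+1\}^D$, let $\Delta_w(\x)$ count the players on its path whose actions disagree with the path.
This function is affine, and it vanishes exactly when $\x$ reaches $w$.

The \emph{guard} of a leaf is the player at which its path takes its last $+1$ edge.
The all-minus leaf has player $3$ as its guard.
Each internal node guards exactly one leaf, namely the leaf obtained by taking its $+1$ edge and then only $-1$ edges.
Give each leaf $w$ its own $2b$ further players of $K$, called its \emph{testers} and indexed by $(w,c,\pm)$ for $1\le c\le b$.
Finally, let $F$ consist of $\ell\equiv\lfloor|K|/2\rfloor$ players of $K$ who are neither nodes nor testers.

Call $\x$ \emph{admissible for $w$} if it reaches $w$, if $\sigma(\x)=0$, and if all controls and all testers of $w$ play $+1$.
Fix a leaf $w_0$.
By the symmetries of $\ES$, we may assume in eq.\eqref{eq:subcube} that $J\subseteq\bigcup_cR_c$ and that $\x^*$ is admissible for $w_0$.
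Then all of $N^*$ is admissible for $w_0$.

\emph{Step 2: selecting the draws.}
Admissibility for $w$ fixes the controls and $D+2b$ actions in $K$.
It requires the other $n_0\equiv|K|-D-2b$ actions in $K$ to have a prescribed sum, of the correct parity and of absolute value $\O(\log n)$.
By Stirling's formula, $n_0$ fair signs have this sum with probability $(1+o(1))\sqrt{2/(\pi n_0)}$.
Every point outside $N^*$ has probability at least $(1-q)2^{-n}$.
Hence a draw is admissible for a given $w\ne w_0$ with probability at least $c_22^{-D}/\sqrt n$, for a constant $c_2>0$.

Let $g\equiv\lfloor\ell/200\rfloor$.
Scan the draws in order, and put a draw into $Y_w$ if it is admissible for $w\ne w_0$ and $Y_w$ has fewer than $g$ members.
Stop after $t$ draws have been accepted.
While fewer than $2^{D-1}$ leaves are full, each draw is accepted with conditional probability at least $c_2/(2\sqrt n)$.
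Filling $2^{D-1}$ leaves takes $g2^{D-1}\in\Omega(n^2)$ accepted draws.
Since $m/\sqrt n\ge n^{1/4}$, a Chernoff bound shows that $t$ draws are accepted with probability $1-o(1)$, if $c_1$ is small enough.
Let $Y\equiv\bigcup_{w\ne w_0}Y_w$ and $Y_{w_0}\equiv N^*$.

Condition on the leaf, if any, for which each draw is admissible.
This determines which draws are accepted.
For $w\ne w_0$, the members of $Y_w$ are then independent and uniform among the joint actions admissible for $w$.
The restriction of one member to $F$ takes any given value with probability at most
\begin{align*}
2^{-\ell}\,\frac{(1+o(1))\sqrt{2/(\pi(n_0-\ell))}}{\sqrt{2/(\pi n_0)}}\le2\cdot2^{-\ell} \; ,
\end{align*}
where the numerator bounds the largest atom of a sum of $n_0-\ell$ fair signs.
So the conclusion of Lemma~\ref{lem:hull} fails for the restriction of $Y_w$ to $F$ with probability at most $2^{g-\ell/4}$.
By a union bound, we may assume that it holds for every nonempty $Y_w$ with $w\ne w_0$.
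In particular, the accepted draws are distinct.

\emph{Step 3: equations for the groups.}
We claim that there are integer-valued affine functions $h_{w,c}$, each depending only on the actions in $W_c$, such that for all $\x\in\A$
\begin{align}\label{eq:zeros}
\x\in Y_w\quad\Longleftrightarrow\quad h_{w,1}(\x)=\dots=h_{w,b}(\x)=0 \; .
\end{align}
For $w_0$, let $h_{w_0,c}$ count the players in $W_c\setminus J$ who disagree with $\x^*$.
If $Y_w$ is empty, let $h_{w,c}=1$.

In the remaining case, consider a sign vector on $W_c$ that is an affine combination of the restrictions of the members of $Y_w$.
On $F$ it must agree with one member.
By affine independence on $F$, the combination consists of that member alone.
Thus the affine hull of the restrictions to $W_c$ contains no other sign vectors.
Describe this hull by integer affine equations $e_1=\dots=e_s=0$, and take $h_{w,c}=\sum_l\theta^le_l$ for a large integer $\theta$.
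Then $h_{w,c}(\x)=0$ exactly when $\x$ agrees on $W_c$ with a member of $Y_w$.
All windows contain $F$, on which the members differ, so this member is the same for every $c$.
This proves eq.\eqref{eq:zeros}.

\emph{Step 4: the game.}
Let $L$ be an integer larger than $2b$ and than all the values $|h_{w,c}(\x)|$.
To each $i\in K\cup\{3\}$ we assign the integer-valued affine function
\begin{align*}
H_i(\x)\equiv\begin{cases}
L\Delta_w(\x)-\#\{\text{testers of $w$ who play $-1$}\} & \text{if $i$ is the guard of $w$},\\
L\Delta_w(\x)\pm h_{w,c}(\x) & \text{if $i$ is the tester $(w,c,\pm)$},\\
0 & \text{otherwise}.
\end{cases}
\end{align*}
If $i$ is the guard or a tester of a leaf that $\x$ does not reach, then $H_i(\x)\ge0$.

The players in $\bigcup_cR_c$ have $f_i=0$.
The controls have
\begin{align*}
f_1=1+\sigma \; ,\quad f_2=1-\sigma \; ,\quad f_3=H_3+\tfrac12 \; ,\quad f_4=x_5 \; ,\quad f_5=x_1+x_2+x_3-3x_4+1 \; .
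\end{align*}
For $i\in K$, take an integer $L'>\max_{\x}|H_i(\x)|$, and obtain $f_i$ from
\begin{align}\label{eq:lift}
H_i(\x)+\tfrac12+L'(x_i-1)
\end{align}
by substituting $\kappa-\sum_{j\in K\setminus\{i\}}x_j$ for every occurrence of $x_i$.
Each $f_i$ depends only on the other players in one window, so each player has at most $k$ parents.

\emph{Step 5: the equilibria.}
Player $4$ best responds exactly when $x_4=x_5$.
If both play $-1$, then $f_5\ge1$, so player $5$ does not best respond.
If both play $+1$, then player $5$ best responds exactly when $x_1=x_2=x_3=+1$.
Since $\sigma$ is even, all five controls best respond if and only if they all play $+1$, $\sigma(\x)=0$, and $H_3(\x)\ge0$.

When $\sigma(\x)=0$, the function $f_i$ of a player $i\in K$ equals eq.\eqref{eq:lift}.
So this player best responds if and only if $x_i=-1$ or $H_i(\x)\ge0$.

Let $\x$ be a PSNE, and let $w$ be the leaf it reaches.
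The guard of $w$ plays $+1$, so its inequality forces all testers of $w$ to play $+1$.
Their inequalities give $h_{w,c}(\x)=0$ for all $c$, and $\x\in Y_w$ by eq.\eqref{eq:zeros}.
Conversely, any $\x\in Y_w$ is admissible for $w$ and has $H_i(\x)\ge0$ for all $i\in K\cup\{3\}$, so it is a PSNE.
Hence $\NE(\G)=\bigcup_wY_w=N^*\cup Y$.

Finally, at a PSNE we have $f_i\ne0$ for every control and every $i\in K$.
If $k=n-1$ and $|N^*|=1$, these are all the players.
\end{proof}

\paragraph{Remark.}
A fixed set of $t$ non-equilibria is contained in $S$ with probability at most $(m2^{-n})^t$.
So with $m=n^3$, Lemmas~\ref{lem:count} and~\ref{lem:dense} give two conclusions for dense graphs: no game stores more than $\O(n^2)$ noisy draws with high probability, and $\log|\ES|\in\Theta(n^3)$.
In particular, the dense count $e^{\O(n^2\log n)}$ in Lemma~1 of~\cite{Honorio16} does not hold.
Its proof passes from the VC dimension to the number of sets, a step that costs a factor of order $n$ in the exponent.

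\paragraph{Comparison of Likelihoods.}
It is not enough to show that the enlarged set beats $N^*$.
We need it to beat every set close to $N^*$, including sets that store some noise themselves.

\begin{lemma}[Comparison of likelihoods]\label{lem:compare}
Suppose that $m\le2^{n/8}$, that $\rho+t\le2^{n/8}$, and that the noisy draws in $S$ are distinct.
Let $Y$ consist of $t\ge1$ of them, and suppose that $N^+\equiv N^*\cup Y\in\ES$.
Then every $N\in\ES$ with $|N\setminus N^*|\le t/2$ satisfies
\begin{align*}
\Lambda(N^+)-\Lambda(N)\ge\frac{tn}{4}-m\log\frac{\rho+t}{|N|}-2 \; .
\end{align*}
\end{lemma}

\begin{proof}
Let $a$ and $a^+$ be the numbers of draws in $N$ and $N^+$.
Then $a^+=m_1+t$ and $a\le m_1+t/2$.
Let $\phi(z)$ be $m$ times the binary entropy of $z/m$.
Maximizing over all $q'\in[0,1]$, and using $m|N|2^{-n}\le2^{-3n/4}$, we get
\begin{align*}
\Lambda(N)\le a(n-\log|N|)-\phi(a)+1 \; .
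\end{align*}
For $N^+$, take $q'=a^+/m$ if $a^+<m$, and $q'=1-2^{-n-1}$ otherwise.
This value lies in $\QS_{N^+}$, and it gives
\begin{align*}
\Lambda(N^+)\ge a^+(n-\log(\rho+t))-\phi(a^+)-1 \; .
\end{align*}
Since $\phi$ is concave and $\phi(0)=0$, we have $\phi(a^+)-\phi(a)\le(a^+-a)\phi(1)\le(a^+-a)\log(em)$.
Therefore
\begin{align*}
\Lambda(N^+)-\Lambda(N)\ge(a^+-a)\big(n-\log(\rho+t)-\log(em)\big)-a\log\frac{\rho+t}{|N|}-2 \; .
\end{align*}
The two factors in the first term are at least $t/2$ and $n/2$.
The claim follows because $a\le m$ and $|N|\le\rho+t$.
\end{proof}

\paragraph{Necessary Samples for MLE.}
We can now match Theorem~\ref{thm:suff}.

\begin{theorem}[Necessary samples for MLE]\label{thm:nece}
Under the main assumptions, there are constants $c>0$ and $m_0$ with the following property.
For every $\eps\in[0,1/2]$ and every $m$ with $m_0\le m\le cM$, there is a true game with at most $r$ equilibria for which
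\begin{align*}
\P_S[\dist(\Nh,N^*)>\eps]\ge1-\delta \; .
\end{align*}
If $r=1$, this holds for every true game with a unique PSNE.
\end{theorem}

\begin{proof}
Choose
\begin{align*}
t\equiv\begin{cases}
2 & \text{if } m\le n^{3/4},\\
\lfloor\frac12\log n\rfloor & \text{if } m>n^{3/4}\text{ and the graphs are sparse},\\
\lfloor c_1\min\{n^2,m/\sqrt n\}\rfloor & \text{if } m>n^{3/4}\text{ and the graphs are dense}.
\end{cases}
\end{align*}
Then $2\le t\le T$.
Let $\rho$ be the largest power of two that is at most $\min\{r,t/(4\eps)\}$, where $t/0=\infty$.
Such a power exists because $t\ge4\eps$.
Let $N^*$ be any subcube with $\rho$ points.
When $r=1$, this allows any single joint action.

Take $c\le1$, so that $m$ and $\rho+t$ are at most $2^{n/8}$ by eq.\eqref{eq:Mrange}.
The noisy draws are then distinct with probability $1-o(1)$.
In the first two cases there are at least $t$ of them with probability at least $1-\delta/2$, provided that $m_0$ is large, and we apply Lemma~\ref{lem:sparse} to the first $t$.
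In the third case we apply Lemma~\ref{lem:dense}.
So the hypotheses of Lemma~\ref{lem:compare} hold with probability at least $1-\delta$.

We next check that, for $c$ small enough,
\begin{align}\label{eq:budget}
m\log(1+t/\rho)\le tn/16 \; .
\end{align}
If $m\le n^{3/4}$, this is immediate.
If $t\ge c_1m/(2\sqrt n)$ in the dense case, the left side is $\O(t\sqrt n\log n)$, which suffices.
In all remaining cases $t\ge c_3T$ for a constant $c_3>0$.
The choice of $\rho$ gives $t/\rho\le\max\{2t/r,8\eps\}$, and so
\begin{align*}
\log(1+t/\rho)\le2\log(1+T/r)+12\eps\le12nT/M \; .
\end{align*}
Thus eq.\eqref{eq:budget} holds if $c\le c_3/192$.

Now let $N\in\ES$ satisfy $\dist(N,N^*)\le\eps$.
Then $|N\cup N^*|\le2\rho$, so $|N\setminus N^*|\le2\eps\rho\le t/2$.
Also $|N|\ge(1-\eps)\rho$, and
\begin{align*}
\log\frac1{1-\eps}\le2\eps\le\min\{1,t/\rho\}\le\log(1+t/\rho) \; .
\end{align*}
By Lemma~\ref{lem:compare} and eq.\eqref{eq:budget},
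\begin{align*}
\Lambda(N^+)-\Lambda(N)\ge tn/4-2m\log(1+t/\rho)-2\ge tn/8-2>0 \; .
\end{align*}
Hence no such $N$ maximizes the likelihood.
\end{proof}

For a unique equilibrium the failure is much larger than a relative error of $1/2$.
It also persists when ties in the payoffs are excluded.

\begin{corollary}[Spurious equilibria]\label{cor:spurious}
Let the graphs be dense, and let the true game have a unique PSNE $\x^*$.
There is a constant $c>0$ such that the following holds for $n^{5/2}\le m\le cn^3/\log n$, with probability $1-o(1)$.
The set $\Nh$ contains at least $cn^2$ joint actions other than $\x^*$, and the fitted distribution gives $\x^*$ probability $\O(n^{-2})$ instead of $q$.
If $k=n-1$, the same is true when the likelihood is maximized only over games all of whose PSNE are strict.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:dense} with $t=\lfloor c_1n^2\rfloor$.
The noisy draws are distinct with probability $1-o(1)$.
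By Lemma~\ref{lem:compare}, any $N$ with $|N\setminus N^*|\le t/2$ has $\Lambda(N^+)-\Lambda(N)\ge tn/4-m\log(1+t)-2$, which is positive for small $c$.
The bound on the fitted probability follows from eq.\eqref{eq:pbounds}.
For the last claim, use the strict game of Lemma~\ref{lem:dense}.
\end{proof}

\section{Sufficient Samples for Other Estimators}

This section shows that the cost found above belongs to MLE and not to the learning problem.
We analyze two estimators by standard methods.
Neither of them uses $q$ or $r$.

Let $P_m(N)$ be the fraction of draws that lie in $N$.
The first estimator, $\Nh_1$, is the set of joint actions that occur at least twice in $S$.
The second, which is in the spirit of minimum volume sets~\cite{Scott06}, is any
\begin{align*}
\Nh_2\in\operatorname*{arg\,max}_{N\in\ES}\frac{P_m(N)-\tau}{\sqrt{|N|}} \; ,\qquad
\tau\equiv\frac{13}{m}\Big(kn\ln n+2(k+1)n\ln(2m+1)+\ln\frac{24}{\delta}\Big) \; .
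\end{align*}

\begin{theorem}[Sufficient samples for other estimators]\label{thm:other}
Under the main assumptions, there is a constant $C$ such that the following hold for every true game with at most $r$ equilibria.
\begin{itemize}
\item[(a)] If $2\lceil(r/q)\ln(4r/\delta)\rceil\le m\le2^{n/4}$, then $\Nh_1=N^*$ with probability at least $1-\delta$.
\item[(b)] If $\eps\in(0,1/2]$ and $m\ge C\,kn\log(n/\eps)/\eps$, then $\dist(\Nh_2,N^*)\le\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Split $S$ into two halves.
Some equilibrium is absent from one of the halves with probability at most $2r(1-q/r)^{\lfloor m/2\rfloor}\le\delta/2$.
Some non-equilibrium is repeated with probability at most $m^22^{-n}\le\delta/2$.

(b) We use the relative Vapnik--Chervonenkis inequalities~\cite[Theorem~5.1]{Boucheron05}.
Consider a family of sets that has at most $\Pi$ distinct intersections with any $2m$ points, and put $\xi\equiv\ln(8\Pi/\delta)/m$.
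With probability at least $1-\delta$, every member $X$ of the family satisfies
\begin{align*}
p^*(X)-P_m(X)\le2\sqrt{p^*(X)\,\xi} \; ,\qquad P_m(X)-p^*(X)\le2\sqrt{P_m(X)\,\xi} \; .
\end{align*}
These imply $|P_m(X)-p^*(X)|\le p^*(X)/10+13\xi$.
We apply this to the sets $N$, $N\setminus N^*$ and $N^*\setminus N$, for $N\in\ES$.
By Lemma~\ref{lem:count} we may take $13\xi\le\tau$.
For $C$ large, the assumption on $m$ gives $\tau\le q^2\eps/100$.
In particular, $z\equiv P_m(N^*)-\tau$ lies in $[0.88q,1.1q]$, and $N^*$ has score $z/\sqrt\rho$.

Let $N=\Nh_2$, $\alpha\equiv|N^*\setminus N|/\rho$ and $\beta\equiv|N\setminus N^*|/\rho$.
By eq.\eqref{eq:pbounds}, $p^*(N)\le q(1-\alpha)+|N|2^{-n}$.
Since $(1-\alpha)\rho\le|N|\le2^n$,
\begin{align*}
z\le\sqrt\rho\;\frac{P_m(N)-\tau}{\sqrt{|N|}}\le1.1\Big(q\sqrt{1-\alpha}+\sqrt{\rho2^{-n}}\Big) \; .
\end{align*}
As $1.1/\sqrt2<0.88$, this forces $\alpha<1/2$.

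Next, $P_m(N)-\tau\le z-0.9q\alpha+2\tau+1.1\beta\rho2^{-n}$ and $|N|=(1-\alpha+\beta)\rho$.
Comparing the scores of $N$ and $N^*$ once more gives
\begin{align*}
\sqrt{1-\alpha+\beta}\le1-0.8\alpha+\eta \; ,\qquad \eta\equiv\frac{2\tau+1.1\beta\rho2^{-n}}{z}\le\frac2q \; .
\end{align*}
Squaring, and using $\alpha<1/2$, we obtain
\begin{align*}
0.28\alpha+\beta\le2\eta+\eta^2\le\frac{4\eta}{q}\le\frac{10\tau+5\beta\rho2^{-n}}{q^2}\le\frac{10\tau}{q^2}+\frac\beta2 \; .
\end{align*}
Hence $\dist(N,N^*)\le\alpha+\beta\le36\tau/q^2\le\eps$.
\end{proof}

\paragraph{Remark.}
Take dense graphs, a constant $\eps\in(0,1/2]$, and $r=2^{n/10}$.
Then MLE needs $\Theta(n^3)$ samples, while $\Nh_2$ needs $\O(n^2\log n)$ and also returns the PSNE set of a game in $\HS$.
The set $N^+$ in the proof of Theorem~\ref{thm:nece} has only $\O(n^2)$ points in this case.
So the gap remains if MLE is restricted to games with at most $r$ equilibria.

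\section{Concluding Remarks}

Our bounds are tight for fixed $k\ge2$ and for $k\in\Theta(n)$, with binary actions and a constant signal level.
They do not track the dependence on $k$ within these two regimes, and the degrees in between remain open.
The obstacle is in Lemma~\ref{lem:dense}, where a draw is admissible with a probability that decays exponentially in $n/k$.
It would be interesting to find the smallest degree at which MLE is polynomially suboptimal for constant $\eps$ and $r=2^{n/10}$.
The games that store the noise also use very large weights, and we do not know the sample complexity of MLE when the weights are integers of polynomial size.

\end{document}
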